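# Reconstruction of the Parisi Order Parameter from Spin Flip Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Parisi measure of a mean field Ising spin glass is determined by the distribution of the number of flips per spin, recorded in one large sample, in equilibrium, during a time window that shrinks slowly to zero. The couplings, the temperature and the orders of the interactions need not be known. We treat the heat-bath dynamics of the Sherrington-Kirkpatrick model and of all finite mixtures of even $p$-spin interactions. In non-zero field the counts are sorted by the initial orientation of the spin, and nothing is assumed about the Parisi measure. In zero field uniqueness is proved among models whose Parisi measure has a support with finitely many components, which includes the Sherrington-Kirkpatrick model at every temperature. The result rests on uniqueness theorems for an inverse problem: the recovery of the coefficient of Parisi's equation from the distribution of local fields.

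## 1. Introduction

Parisi's solution [1] of the Sherrington-Kirkpatrick (SK) model [2] is now a theorem [3,4], and its order parameter is known to be the law of the overlap between two independent equilibrium configurations [5] (of its modulus, in zero field). It describes how different pure states are placed relative to one another, so measuring it would seem to require many states or very long times. The dynamical interpretations of the order parameter are indeed built on diverging time-scales [6], or on the violation of the fluctuation-dissipation relation during ageing [7].

Coolen and van Mourik [8] proposed that the levels of Parisi's hierarchy are carried by clusters of slow spins. To test this they recorded the distribution of the number of flips per spin, fitted a distribution of time-scales to it, and read its peaks as levels of replica symmetry breaking. This raises a basic question. Can statistics of single spins contain the hierarchy at all?

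In this paper we show that they contain all of it. For mixed even $p$-spin models in equilibrium, the short-time flip counts of one sample converge, after rescaling, to a sequence of numbers which determines the external field and the whole Parisi measure. If this measure has infinite support, the sequence also determines the strength of every interaction. In non-zero field the counts must be sorted by initial orientation. In zero field we compare only models whose Parisi measures have supports with finitely many components. The information is not carried by a finite fraction of infinitely slow spins, since we also show that in equilibrium no such fraction exists.

The forward problem is classical. The distribution of local fields was computed from the order parameter in [9,10], and rigorous descriptions of spins in terms of Parisi's diffusion are given in [5,11]. Chatterjee [12] showed that the temperature can be estimated from one configuration when the couplings are known. We know of no earlier uniqueness theorem for the inverse problem, in which the unknown is a measure. Our proofs borrow three ideas. Exponential test functions are used in [5] to separate overlap levels. Reading a coefficient from exponentially small terms of a Laplace transform goes back to inverse spectral theory [13]. The Brownian bridge representation of the field density appears in [14].

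In section 2 we set up the inverse problem for a general hierarchy and solve it in non-zero field. Section 3 treats zero field, where the levels are found from singularities in the complex plane. In section 4 we apply both results to the SK-model and its $p$-spin relatives, and in section 5 we connect them to flip counts. Section 6 summarises the picture and lists what remains open.

## 2. Systems with a Hierarchy of Levels

A *hierarchy* is a triple $(h,S,\zeta)$, where $h\in\mathbb R$, $S>0$, and $\zeta$ is a probability measure on $[0,S]$. With $m(s)=\zeta([0,s])$ and a Brownian motion $B$, it defines Parisi's equation and diffusion:

$$
\begin{aligned}
&\partial_s\Phi+\tfrac12\big(\Phi_{xx}+m\Phi_x^2\big)=0, &&\Phi(S,x)=\log 2\cosh x,\\
&dX_s=m(s)\Phi_x(s,X_s)\,ds+dB_s, && X_0=h .
\end{aligned}\tag{1}
$$

Let $P_t$ be convolution with the centred Gaussian density $\gamma_t$ of variance $t$. Where $m$ equals a constant $a>0$ we have $e^{a\Phi(s-t)}=P_te^{a\Phi(s)}$. This has the form of the nested recursion in [8], where $m$ is a ratio of temperatures. The inverse problem is to recover the hierarchy from the law of the single variable $X_S$.

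We use the following standard facts [14,15,16]. The function $\Phi$ is even in $x$, with $|\Phi_x|\le1$ and $0<\Phi_{xx}\le1$. Its $x$-derivatives are bounded and continuous. Together with these derivatives it depends continuously on $m\in L^1$.

By Itô's formula, the Girsanov exponent of $X$ is $\int m\,d\Phi(r,h+B_r)$. After integration by parts, the law of $(X_r)_{r\le s}$ has density

$$
\exp\Big[m(s)\Phi(s,h+B_s)-\int_{[0,s]}\Phi(r,h+B_r)\,\zeta(dr)\Big]\tag{2}
$$

with respect to that of $h+B$. Throughout, a tilde refers to a second hierarchy, and $C$, $c_0$ are positive constants which may change from line to line.

Put $c(s)=\frac12\int_s^Sm$, $v(s)=\int_0^s(1-m)$ and $\bar s=v(S)=\int s\,d\zeta$. Define $\eta$ by $\Phi(s,x)=x+c(s)+\eta(s,x+v(s))$. Then

$$
\partial_s\eta+\tfrac12\eta_{xx}+\eta_x+\tfrac m2\eta_x^2=0,\qquad \eta(S,x)=\log(1+e^{2\bar s-2x}).
$$

Let $a_k(s)$ solve

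$$
a_k'+2k(k-1)a_k+2m\sum_{i+j=k}ij\,a_ia_j=0,\qquad a_k(S)=\frac{(-1)^{k-1}}{k}e^{2k\bar s}.\tag{3}
$$

In particular $a_1\equiv e^{2\bar s}$.

**Lemma 1.** *For each $n\ge0$, uniformly in $s\in[0,S]$ and $x\in\mathbb R$,*

$$
\eta(s,x)=\sum_{k=1}^na_k(s)e^{-2kx}+O(e^{-2(n+1)x}).
$$

*Proof.* For $x\le0$ this follows from $|\eta|\le C(1+|x|)$. For $x\ge0$, by (3), the remainder $u$ satisfies $\partial_su+\frac12u_{xx}+bu_x=O(e^{-2(n+1)x})$ with a bounded drift $b$. It grows at most linearly, is bounded at $x=0$, and is $O(e^{-2(n+1)x})$ at $s=S$. Now apply the maximum principle with the barriers $\pm Ce^{C(S-s)-2(n+1)x}$. ∎

Since $\eta_x\le0$, the case $n=0$ shows that $\eta\ge0$. For $\theta\ge0$ define

$$
L_\pm(\theta)=\mathbb E\exp\Big[-\int\eta(s,\pm h+\theta s+B_s)\,\zeta(ds)\Big].
$$

**Lemma 2.** *The law of $X_S$ determines $S$, $h$ and $\bar s$. Among hierarchies with $\zeta(\{0\})=0$ it also determines $L_+$ and $L_-$.*

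*Proof.* Use (2), the identity $\int B_s\,\zeta(ds)=\int_0^S(1-m)\,dB$, and the Cameron-Martin shift $B_s\to B_s+\theta s-v(s)$. Together with the evenness of $\Phi$ they give

$$
\log\mathbb E\frac{e^{\pm\theta X_S}}{2\cosh X_S}=\tfrac12S\theta^2+(\pm h-\bar s)\theta+C_\pm+\log L_\pm(\theta),
$$

with real constants $C_\pm$ independent of $\theta$. As $\theta\to\infty$, $L_\pm$ increases to a limit in $(0,1]$, which is $1$ if $\zeta(\{0\})=0$. The terms can therefore be read off in turn. ∎

**Theorem 1.** *Let two hierarchies have $h\ne0$ and $0\notin\operatorname{supp}\zeta\cup\operatorname{supp}\tilde\zeta$. If $X_S$ and $\tilde X_{\tilde S}$ have the same law, the hierarchies are equal.*

The large-$\theta$ expansion of $L_\pm$ reveals $\zeta$ from the bottom upwards. The difficulty is that it also involves the numbers $a_k(0)$, which depend on all of $\zeta$. We separate the two kinds of unknown by comparing the two signs.

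*Proof.* By Lemma 2 the hierarchies share $S$, $h$, $\bar s$ and $L_\pm$. Let $s_0>0$ be the smallest point of the union of the supports.

For positive integers $k_1,\dots,k_r$, let $\nu_{k_1\dots k_r}$ be the image under $(s_1,\dots,s_r)\mapsto\sum_jk_js_j$ of the signed measure

$$
\frac{(-1)^r}{r!}\exp\Big[2\sum_{i,j}k_ik_j\min(s_i,s_j)\Big]\prod_ja_{k_j}(s_j)\,\zeta(ds_j).
$$

Let $\nu_n$ be the sum of these over all $r$ and all $k_1+\dots+k_r=n$. It is supported in $[ns_0,nS]$ and does not depend on $h$. The first one is

$$
\nu_1(ds)=-e^{2\bar s+2s}\zeta(ds).\tag{4}
$$

Put $Y=\sup_{s_0\le s\le S}e^{-2(\pm h+\theta s+B_s)}$. Insert Lemma 1 into $\exp[-\int\eta\,d\zeta]$ and keep the terms of total degree at most $n$. The error is $O(Y^{n+1})$. For $Y\le1$ this is Taylor's theorem, and for $Y>1$ it holds because $\eta\ge0$. Taking expectations,

$$
L_\pm(\theta)=1+\sum_{j=1}^ne^{\mp2jh}\int e^{-2\theta u}\nu_j(du)+O(e^{-2(n+1)s_0\theta}).
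$$

A finite signed measure on $[0,\infty)$ whose Laplace transform at $\lambda$ is $O(e^{-a\lambda})$ as $\lambda\to\infty$ vanishes on $[0,a)$ (apply [13, Appendix 2] to its distribution function). Since $n$ is arbitrary, we obtain two identities between locally finite sums:

$$
\sum_{n\ge1}e^{\mp2nh}(\nu_n-\tilde\nu_n)=0.\tag{5}
$$

Suppose $\zeta\ne\tilde\zeta$, and let $s_*\ge s_0$ be the smallest point in the support of $\zeta-\tilde\zeta$. Let $k$ be the first index with $a_k(0)\ne\tilde a_k(0)$, or $k=\infty$ if there is none. Then $k\ge2$. On $[0,s_*]$, equation (3) gives $a_j=\tilde a_j$ for $j<k$, and, if $k$ is finite,

$$
a_k(s)-\tilde a_k(s)=(a_k(0)-\tilde a_k(0))\,e^{-2k(k-1)s}.\tag{6}
$$

Set $b=\min(s_*,ks_0)$ and restrict (5) to $I=[0,b+s_0/2]$. In a term with $r\ge2$, every $k_js_j$ is at most $b-s_0/2$. Hence $s_j<s_*$ and $k_j<k$, and the term cancels in (5). A term with $r=1$ and $n\ge2$ involves only $s<s_*$ and $n\le k$, and it cancels unless $n=k$. On $I$ we are left with

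$$
e^{\mp2h}(\nu_1-\tilde\nu_1)+e^{\mp2kh}(\nu_k-\tilde\nu_k)=0,
$$

the second term being absent if $k=\infty$. Since $h\ne0$ and $k\ge2$, the two equations are independent, so both differences vanish on $I$.

By (4) this forces $s_*>b$. Thus $k$ is finite, $b=ks_0$, and $s_0\in\operatorname{supp}\zeta$. But then (6) shows that $\nu_k-\tilde\nu_k$ has non-zero mass near $ks_0$, a contradiction. ∎

## 3. Systems in Zero Field

In zero field the two equations (5) coincide, and the Parisi measure reaches down to the origin. We therefore work from the top of the hierarchy downwards. Throughout this section $h=0$ and $0\in\operatorname{supp}\zeta$, so that $m(s)>0$ for $s>0$.

Call $K$ *positive definite* if $K(x)=\int\cos(px)\,\omega(dp)$ for a finite symmetric measure $\omega\ge0$, and write $K(iy)=\int\cosh(py)\,\omega(dp)\le\infty$. The classical formula

$$
\log\cosh x=\int_{\mathbb R}\frac{1-\cos px}{2p\sinh(\pi p/2)}\,dp\tag{7}
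$$

shows that all negative powers of $\cosh$ are positive definite. The following property of Parisi's equation underlies the whole section.

**Lemma 3.** *For $0<a\le m(s)$ there is a positive definite $K=K_{s,a}$ such that*

$$
e^{a(\Phi(s,x)-c(s))}=2\cosh ax-K(x).\tag{8}
$$

*Call $y\ge0$ admissible for $(s,a)$ if $ay<\pi/2$ and $K(iy)<2\cos ay$. In that case $\Phi(s,\cdot)$ extends to $|\operatorname{Im}z|\le y$ by*

$$
\Phi(s,z)=c(s)+\frac1a\log2\cosh az-\frac1a\sum_{n\ge1}\frac1n\Big(\frac{K(z)}{2\cosh az}\Big)^n.\tag{9}
$$

*If $s\le s_1$ and $y$ is admissible for $(s_1,m(s_1))$, then $y$ is admissible for $(s,a)$, and*

$$
\Phi(s,iy)-c(s)\ge\Phi(s_1,iy)-c(s_1).
$$

*Proof.* On the strip, $|K(z)|\le K(iy)$ and $|\cosh az|\ge\cos ay$, so (8) implies (9). For $s=S$ and $a=1$, (8) holds with $K=0$. If $m$ is a step function, every pair $(s,a)$ is reached from there by two operations.

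The first lowers $s$ by $t$ at constant $m=a$. It replaces $K$ by $e^{-a^2t/2}P_tK$. This is positive definite, and its value at $iy$ is no larger than before.

The second replaces $a$ by $\lambda a$, with $0<\lambda<1$, at fixed $s$. Since $K(0)<2$, the binomial series gives

$$
(2\cosh ax-K)^\lambda=2\cosh\lambda ax-G(ax)-\sum_{n\ge1}b_nK^n(2\cosh ax)^{\lambda-n},
$$

with $b_n>0$ and $G(x)=2\cosh\lambda x-(2\cosh x)^\lambda$. The function $G$ decays exponentially and satisfies

$$
\lambda^2G-G''=4\lambda(1-\lambda)(2\cosh x)^{\lambda-2},
$$

so its Fourier transform is non-negative. Every subtracted term is thus positive definite. For admissible $y$ the identity also holds at $x=iy$, so $y$ stays admissible and $\Phi(s,iy)$ is unchanged.

For general $m$, approximate it from above by step functions. For the last assertion do so only below $s_1$, with values at most $m(s_1)$. Positive definiteness passes to the limit by Lévy's continuity theorem, and the upper bound on $K(iy)$ by Fatou's lemma. ∎

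By (7) and (9), for each $s>0$ there is a symmetric measure $\Lambda_s\ge0$ with

$$
\Phi(s,z)=\Phi(s,0)+\int(1-\cos pz)\,\Lambda_s(dp),\qquad
\Lambda_s(dp)\ge\frac{dp}{2ap\sinh(\pi p/2a)},\tag{10}
$$

for $0<a\le m(s)$ and $z$ in any admissible strip. Moreover $\int p^2\Lambda_s(dp)=\Phi_{xx}(s,0)\le1$.

Let $\rho_s$ be the density of $X_s$. By (2), with a Brownian bridge $b$ on $[0,s]$,

$$
g(s,x):=\rho_s(x)e^{-m(s-)\Phi(s,x)}=\gamma_s(x)\,\mathbb E\exp\Big[-\int_{[0,s)}\Phi\big(r,\tfrac rsx+b_r\big)\,\zeta(dr)\Big].\tag{11}
$$

We write $\hat w(p)=\int e^{ipx}w(x)\,dx$. Take a Poisson process of jumps $(r,p')$ on $(0,s)\times\mathbb R$ with intensity $\zeta(dr)\Lambda_r(dp')$. Let $Y_r$ be the sum of the jumps at times in $[r,s)$, defined as a symmetric $L^2$ limit. It is centred, with variance at most $1$. We claim that

$$
\hat g(s,p)=e^{-\int_{[0,s)}\Phi(r,0)\zeta(dr)}\;\mathbb E\exp\Big[-\frac12\int_0^s(p+Y_r)^2dr\Big].\tag{12}
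$$

Indeed, $\hat g(s,p)=\mathbb E\exp[ipB_s-\int_{[0,s)}\Phi(r,B_r)\zeta(dr)]$. By (10) and the exponential formula for Poisson processes, this is the prefactor in (12) times $\mathbb E\exp[i\int_0^s(p+Y_r)\,dB_r]$. Averaging over $B$ gives (12). To justify the calculation, first omit the jumps smaller than $\delta$ and then let $\delta\to0$. In particular, by Jensen's inequality,

$$
\hat g(s,p)\ge c_0\,e^{-sp^2/2}.\tag{13}
$$

Call $s_1\in(0,S]$ a *regular level* if, for some $\epsilon\in(0,s_1)$:

- either $s_1=S$, or $m$ is constant on $[s_1,s_1+\epsilon)$;
- the restriction of $m$ to $(s_1-\epsilon,s_1)$ extends to a $C^\infty$ function on the closed interval.

Fix a regular level and put $m_+=m(s_1)$. The function $K=K_{s_1,m_+}$ is either zero or has been smoothed by some $P_t$, so it is entire. The function $2\cos m_+y-K(iy)$ is positive at $0$, has negative derivative on $(0,\pi/2m_+]$, and is non-positive at the right endpoint. It therefore has a simple zero $d$ in this interval. Every $y\in[0,d)$ is admissible, and

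$$
\Phi(s_1,z)=m_+^{-1}\log(z-id)+\text{a function analytic near }id.\tag{14}
$$

By Lemma 3 and (10), uniformly for $0<s\le s_1$ and $0\le y<d$,

$$
\begin{aligned}
\int(\cosh py-1)\,\Lambda_s(dp)&\le C-m_+^{-1}\log(d-y),\\
\operatorname{Re}\Phi(s,x\pm iy)\ge\Phi(s,iy)&\ge m_+^{-1}\log(d-y)-C,\\
|\Phi(s,x\pm iy)|&\le|x|+C+C|\log(d-y)|.
\end{aligned}\tag{15}
$$

For the last line, note that $|\Phi(s,x+iy)-\Phi(s,x)-iy\Phi_x(s,x)|$ is at most twice the integral in the first.

Now replace $x$ by $x+iy$ in (11), with $|y|<d$. The argument of $\Phi(r,\cdot)$ stays at distance at least $d(1-r/s)$ from the edge of the strip, and $\zeta$ has a bounded density on $(s_1-\epsilon,s_1)$. The logarithm in (15) is thus integrable. Hence $g(s,\cdot)$ is analytic in the strip, with

$$
|g(s,x+iy)|\le Ce^{-x^2/2S}\qquad(|y|<d,\ \ s_1-\epsilon/2\le s\le s_1).\tag{16}
$$

The next result finds the jump of $m$ at a regular level and the distance to the level below.

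**Proposition 4.** *Let $s_1$ be a regular level, and $s_2=\sup(\operatorname{supp}\zeta\cap[0,s_1))$. Then*

$$
\frac{m(s_1-)}{m(s_1)}=\lim_{y\uparrow d}\frac{\log\rho_{s_1}(iy)}{\log(d-y)},\qquad
s_1-s_2=-\lim_{p\to\infty}\frac{2\log\hat g(s_1,p)}{p^2}.\tag{17}
$$

*Proof.* Since $\hat g\ge0$, we have $0<g(s_1,0)\le g(s_1,iy)\le C$. The first formula then follows from (11) and (14).

In (12), $Y_r=0$ for $r>s_2$, so $\hat g(s_1,p)\le Ce^{-(s_1-s_2)p^2/2}$. If $s_2=0$, the matching lower bound is (13). Otherwise fix $r_0\in(0,s_2)$ and $p>1$. Consider the event that there is exactly one jump of modulus above $1$, that it occurs in $(r_0,s_1)$, and that it lies in $[-p-1,-p]$. Jumps of modulus above $1$ have total intensity at most $1$, so by (10) this event has probability at least $c_0e^{-Cp}$. Jensen's inequality for the independent small jumps gives

$$
\hat g(s_1,p)\ge c_0\exp\big[-Cp-\tfrac12(s_1-r_0)p^2\big].
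$$

Let $p\to\infty$ and then $r_0\uparrow s_2$. ∎

Formulas (17) remove one level of a finite hierarchy at a time. They make no progress on a continuum of levels, for which we need the following.

**Proposition 5.** *Let $s_1$ be a regular level of two zero-field hierarchies with the same $S$, each with $0$ in its support. Suppose that $m=\tilde m$ on $[s_1,S]$ and $\rho_{s_1}=\tilde\rho_{s_1}$. Then $m$ and $\tilde m$ have the same Taylor series at $s_1$ from the left.*

*Proof.* The two hierarchies share $\Phi(s_1,\cdot)$ and $d$. By (17) they share $m(s_1-)>0$, and hence $g(s_1,\cdot)$. In this proof the time argument is the depth $t=s_1-s\in[0,\epsilon/2]$, a dot means $d/dt$, and $m$ is extended continuously to $t=0$. Suppose that

$$
m-\tilde m=\alpha t^n+O(t^{n+1}),\qquad n\ge1,\quad\alpha\ne0.
$$

Put $D=g-\tilde g$, so that $D(0)=0$. The Feynman-Kac formula gives, for $t\le T$,

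$$
g(t)=P_{T-t}g(T)+\int_t^TP_{u-t}[\dot m\Phi g](u)\,du.\tag{18}
$$

Consequently

$$
\hat D(t,p)=e^{-p^2(T-t)/2}\hat D(T,p)+\int_t^Te^{-p^2(u-t)/2}\hat Q(u,p)\,du,\tag{19}
$$

$$
Q=(\dot m-\dot{\tilde m})\Phi g+\dot{\tilde m}(\Phi-\tilde\Phi)g+\dot{\tilde m}\tilde\Phi D.
$$

We will show that the first term of $Q$ leaves a trace in $D(0)$, at high frequencies, which the other two cannot cancel.

Let $k$ be large and $y=d-1/k$. We work on the line $\mathbb R+iy$, to which the integral equations extend by analytic continuation. Let $\|w\|$ be the $L^2$ norm on this line. Up to a constant it equals the $L^2$ norm of $e^{yp}\hat w(p)$. We write $U\preceq V$ if $U\le C(\log k)^CV$. We call $t$ *short* if $t\le k^{-2}(\log k)^l$ for some fixed $l$, on which the constants may depend.

*Step 1: the difference $\Phi-\tilde\Phi$.* Put $A=m\Phi$ and $F=e^A$. Then

$$
\partial_tF=\tfrac12F_{xx}+(\dot m/m)AF,\qquad F(0)=\tilde F(0).
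$$

By (8) and (15), $c_0/k\le|F|\le Ce^{|x|}$ on the line. By (9), $\operatorname{Im}A$ is the sum of two terms of modulus below $\pi/2$. The first of them, $\arg\cosh m(x+iy)$, has the sign of $x$. Hence $|\operatorname{Im}(A-\tilde A)|\le3\pi/2$.

For $\operatorname{Re}z\le0$ and $|\operatorname{Im}z|\le3\pi/2$ one has $|1-e^z|\ge c_0\min(1,|z|)$. With $E=|F-\tilde F|$ and (15), this gives

$$
|A-\tilde A|\max(|F|,|\tilde F|)\le C(|x|+\log k)E.\tag{20}
$$

The same bound follows for $|AF-\tilde A\tilde F|$. Duhamel's formula now yields

$$
E(t)\le C\int_0^tP_{t-u}\Big[(|x|+\log k)\big(E(u)+u^{n-1}e^{|x|}\big)\Big]du.
$$

Starting from $E\le Ce^{|x|}$ and iterating $n$ times, we get $E\preceq t^ne^{(n+1)|x|}$. By (20) and the lower bound on $|F|$,

$$
|\Phi-\tilde\Phi|(t,x+iy)\preceq k\,t^ne^{C|x|}.\tag{21}
$$

*Step 2: the difference $D$.* By (15) and (16), $\|\Phi g\|\preceq1$ and $\|D\|\le C$. Splitting the line at $|x|=\log k$ gives $\|\tilde\Phi D\|\preceq\|D\|+k^{-2n}$. With (21) we obtain, at short times,

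$$
Q=n\alpha t^{n-1}\Phi g+Q',\qquad\|Q'\|\preceq k^{1-2n}+\|D\|,\qquad\|Q\|\preceq k^{2-2n}+\|D\|.
$$

We claim that $\|D\|\preceq k^{-2j}$ at all short times, for $j=0,\dots,n$. This holds for $j=0$; assume it for some $j<n$. Let $t\le T_0=k^{-2}(\log k)^l$ and $T=T_0(1+\log^2k)$. For $p^2T_0>1$ use (19) as it stands. For $p^2T_0\le1$ use (19) between $0$ and $t$, which, since $D(0)=0$, reads

$$
\hat D(t,p)=-\int_0^te^{p^2(t-u)/2}\hat Q(u,p)\,du.
$$

Together these give

$$
\|D(t)\|\le CT\sup_{u\le T}\|Q(u)\|+Ce^{-\frac12\log^2k}\preceq k^{-2j-2}.
$$

This proves the claim. Hence $\|Q'\|\preceq k^{1-2n}$ at short times.

*Step 3: an upper bound for the leading term.* Split $\Phi=\Phi^0-\Psi$, where $\Psi(z)=\int_{|p|>1}\cos(pz)\,\Lambda(dp)$. By (10), $|\Phi^0|+|\Phi^0_x|\le C(1+x^2)$ on the line. Differentiating the heat kernel in (18), with $T=\epsilon/2$, gives $|g_x|\preceq e^{-|x|}$ at short times. So $\|(\Phi^0g)_x\|\preceq1$.

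Let $I=[k/(2\log k),\,2k\log k]$. By Cauchy-Schwarz, at short times,

$$
\int_Ie^{yp}|\widehat{\Phi^0g}|\,dp\preceq k^{-1/2},\qquad\int_Ie^{yp}|\widehat{Q'}|\,dp\preceq k^{3/2-2n}.
$$

Take $t=0$ and $T=k^{-2}\log^4k$ in (19), multiply by $e^{yp}$, and integrate over $I$. The left side is zero, and the term with $\hat D(T)$ is smaller than any power of $1/k$. Since $\alpha\ne0$, we find

$$
\Big|\int_0^Tu^{n-1}\int_Ie^{yp-p^2u/2}\,\widehat{\Psi g}(u,p)\,dp\,du\Big|\preceq k^{-2n-1/2}.\tag{22}
$$

*Step 4: a lower bound for the same term.* By (14), $\Phi_{xx}(0,iy)=k^2/m_++O(1)$. Equation (1), the bound (15) and Cauchy's estimates on a disc of radius $1/2k$ give $|\partial_t\Phi_{xx}(t,iy)|\le Ck^4\log^2k$. Hence, for $u\le u_0=k^{-2}(\log k)^{-3}$,

$$
\int p^2e^{yp}\Lambda_u(dp)=\Phi_{xx}(u,iy)\ge k^2/2.
$$

By the first line of (15), the range $p<k/\log k$ contributes $O(k^2/\log k)$. By the same line at height $y+1/2k$, the range $p>k\log k$ contributes $o(k^2)$. Therefore

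$$
\int_{[k/\log k,\;k\log k]}e^{yp}\Lambda_u(dp)\ge c_0(\log k)^{-2}\qquad(u\le u_0).
$$

Now $\widehat{\Psi g}$ is the convolution of $\hat g$ with the restriction of $\Lambda$ to $|p|>1$. By (13), $\hat g$ is positive, and is bounded below on $[-1,1]$. So the integrand in (22) is non-negative, and the integral is at least $c_0u_0^n(\log k)^{-2}$. This gives $k^{-2n}\preceq k^{-2n-1/2}$, which is false for large $k$. ∎

## 4. The SK-model and Mixed $p$-Spin Models

A *model* is a pair $(\xi,h)$, where $h\in\mathbb R$ and $\xi(q)=\sum_p\beta_p^2q^p$ is a non-zero polynomial containing only even powers $p\ge2$. The Gibbs weight of $\sigma\in\{-1,1\}^N$ is proportional to $e^{H(\sigma)}$, with

$$
H(\sigma)=h\sum_i\sigma_i+\sum_p\beta_p\sqrt{\frac{p!}{N^{p-1}}}\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}.
$$

The $J$'s are independent standard Gaussians, and the temperature is absorbed in the coefficients. The SK-model is $\xi=\beta^2q^2/2$.

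A probability measure $\mu$ on $[0,1]$ defines a hierarchy, with $S=\xi'(1)$ and with $\zeta$ the image of $\mu$ under $\xi'$. The Parisi formula [3,4] states that

$$
\lim_{N\to\infty}\frac1N\mathbb E\log\sum_\sigma e^{H(\sigma)}=\min_\mu\Big\{\Phi(0,h)-\frac12\int_0^1q\,\xi''(q)\,\mu([0,q])\,dq\Big\}.\tag{23}
$$

The minimiser is unique [17]. From now on $\mu$ denotes this *Parisi measure*. With $\Gamma(s)=\mathbb E\,\Phi_x(s,X_s)^2$, it satisfies

$$
\Gamma(\xi'(q))=q\quad(q\in\operatorname{supp}\mu),\qquad\qquad0\in\operatorname{supp}\mu\iff h=0.\tag{24}
$$

See [15,18], or the summary in [5, §2.1].

**Theorem 2.** *Let $(\xi,h)$ and $(\tilde\xi,\tilde h)$ be two models, of any degrees. Assume either that $h\ne0$, or that $\operatorname{supp}\mu$ and $\operatorname{supp}\tilde\mu$ both have finitely many connected components. Then $X_S$ and $\tilde X_{\tilde S}$ have the same law if and only if*

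$$
h=\tilde h,\qquad\mu=\tilde\mu,\qquad\xi'=\tilde\xi'\ \text{ on }\operatorname{supp}\mu\cup\{1\}.\tag{25}
$$

*If in addition $\operatorname{supp}\mu$ is infinite, then (25) implies $\xi=\tilde\xi$.*

*Proof.* By (24), $\mu$ is the image of $\zeta$ under $\Gamma$, and $\Gamma$ inverts $\xi'$ on the support. So (25) is equivalent to equality of the two hierarchies. The last assertion holds because $\xi'$ and $\tilde\xi'$ are polynomials. It remains to show that equal laws give equal hierarchies.

Lemma 2 gives $h=\tilde h$ and $S=\tilde S$. If $h\ne0$, Theorem 1 applies by (24). Let therefore $h=0$.

We first recall a differentiation rule [15], [14, Lemma 2.1]. For a polynomial $U$ in finitely many of $\Phi_x,\Phi_{xx},\dots$, put $[U](s)=\mathbb E\,U(s,X_s)$. By Itô's formula $[U]$ is Lipschitz, and almost everywhere

$$
[U]'=[U_0]+m\,[U_1],\tag{26}
$$

with polynomials $U_0,U_1$ that depend only on $U$. In particular $\Gamma'=[\Phi_{xx}^2]$ and $\Gamma''=[\Phi_{xxx}^2]-2m[\Phi_{xx}^3]$.

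On a closed interval in $\operatorname{supp}\zeta\setminus\{0\}$, the function $\Gamma=(\xi')^{-1}$ is smooth, and $[\Phi_{xx}^3]>0$. Solving for $m$ and using (26) inductively shows that $m$ is smooth in the interior, with all derivatives extending to the endpoints. Consequently $S$, and every positive right endpoint of a component of $\operatorname{supp}\zeta$, is a regular level. The same holds for $\tilde\zeta$.

Suppose that $s_1$ is a regular level of both hierarchies, that $m=\tilde m$ on $[s_1,S]$, and that $\rho_{s_1}=\tilde\rho_{s_1}$. This is true for $s_1=S$. By Proposition 4 the hierarchies share $m(s_1-)$, then $g(s_1,\cdot)$, and then $s_2$. There are three cases.

If $s_2=0$, then $m=\tilde m$ everywhere.

If $0<s_2<s_1$, then $m=\tilde m$ on $[s_2,S]$, and by (2)

$$
g(s_1,\cdot)=P_{s_1-s_2}\big[\rho_{s_2}e^{-m(s_2)\Phi(s_2,\cdot)}\big].
$$

Gaussian convolution is injective, so $\rho_{s_2}=\tilde\rho_{s_2}$, and we repeat the argument at $s_2$. This case can occur only finitely often.

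If $s_2=s_1$, both supports contain an interval ending at $s_1$. By Proposition 5, $m$ and $\tilde m$ have the same left Taylor series there. By (26), the left derivatives of $\Gamma$ at $s_1$ are determined by this series, $\Phi(s_1,\cdot)$ and $\rho_{s_1}$. So the analytic functions $(\xi')^{-1}$ and $(\tilde\xi')^{-1}$ have the same Taylor series at $s_1$. Hence $\xi=\tilde\xi$, and $\mu=\tilde\mu$ by uniqueness of the minimiser. ∎

For the zero-field SK-model, $\operatorname{supp}\mu$ is $\{0\}$ if $\beta\le1$ and an interval if $\beta>1$ [19]. So this model satisfies the hypothesis at every temperature.

The proof does not use the particular value $S=\xi'(1)$. It applies equally to $S=\xi'(q_{\rm EA})$, when $q_{\rm EA}=\max\operatorname{supp}\mu$ is positive, with the point $1$ omitted from (25). Then $X_S$ is the frozen field of [9], and $\tanh X_S$ is the magnetisation of a spin within one pure state.

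## 5. Spin Flip Statistics

Let $h_i(\sigma)=\partial H/\partial\sigma_i$ be the local field, which does not depend on $\sigma_i$, and put $w(x)=e^x/(2\cosh x)$. In the heat-bath dynamics each spin has a Poisson clock of rate one. When it rings, the spin is set to $\pm1$ with probability $w(\pm h_i)$. We start from the Gibbs measure, whose average is written $\langle\cdot\rangle$.

Let $n_N^\pm(f,t)$ be the fraction of spins that start at $\pm1$ and flip exactly $f$ times in $[0,t]$. The sum $n_N^++n_N^-$ is the histogram of flip numbers considered in [8].

**Theorem 3.** *Let $t_N\to0$ with $t_N=N^{-o(1)}$. For every model and every integer $f\ge0$, in probability over the couplings and the trajectory,*

$$
\frac{f!}{t_N^{\,f}}\,n_N^\pm(f,t_N)\longrightarrow M_f^\pm:=\mathbb E\Big[w(\pm X_S)^{\lfloor f/2\rfloor+1}\,w(\mp X_S)^{\lceil f/2\rceil}\Big].\tag{27}
$$

*Two models satisfying the hypothesis of Theorem 2 have the same sequence $(M_f^+)_{f\ge0}$ if and only if (25) holds. If both have zero field, the same is true of the unsorted sequence $(M_f^++M_f^-)_{f\ge0}$.*

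We first identify the histogram of local fields. The answer is the one predicted in [9,10], and we include a proof by a variant of Guerra's interpolation [3]. Let $\kappa$ be the supremum over $[-1,1]^N$ of the operator norm of $\nabla^2H$. The usual net bound for Gaussian tensors gives $\mathbb E\kappa^2\le C$.

**Lemma 6.** *Let $\phi(\pm1,\cdot)$ be smooth, and bounded together with all derivatives. Under the Gibbs measure, in probability,*

$$
Y(\sigma):=\frac1N\sum_i\phi(\sigma_i,h_i(\sigma))\longrightarrow\bar\phi:=\mathbb E\sum_{\tau=\pm1}w(\tau X_S)\,\phi(\tau,X_S).
$$

*Proof.* Fix a small $\delta>0$. Let $I$ contain each site independently with probability $\delta^2$, and let $\sigma^\circ$ be $\sigma$ with the coordinates in $I$ set to zero. Put

$$
V=\sum_{i\in I}\phi(\sigma_i,h_i(\sigma^\circ)),\qquad\psi(x)=\log\sum_{\tau=\pm1}e^{\tau x+\delta\phi(\tau,x)},\qquad\varepsilon=|I|/N.
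$$

The interactions with two or more indices in $I$ have total variance at most $C\varepsilon^2N$ and do not enter $V$. We remove them by Jensen's inequality and sum over the spins in $I$. For fixed $I$ this gives

$$
\mathbb E\log\sum_\sigma e^{H+\delta V}\le\mathbb E\log\sum_{\sigma^\circ}\exp\Big[H(\sigma^\circ)+\sum_{i\in I}\psi(h_i(\sigma^\circ))\Big]+C\varepsilon^2N.\tag{28}
$$

Approximate $\mu$ by a finitely supported measure with an atom at $1$. Take its Ruelle cascade [20], with overlaps $q_{\alpha\alpha'}$. Take independent Gaussian fields $z_i(\alpha)$ and $z(\alpha)$, with covariances $\xi'(q_{\alpha\alpha'})$ and $\vartheta(q_{\alpha\alpha'})$, where $\vartheta(q)=q\xi'(q)-\xi(q)$. Write $H^0$ and $h_i^0$ for the Gaussian parts of $H$ and $h_i$. Consider the mean free energy per spin, with the cascade weights, of the exponent

$$
\sqrt u\,\big[H^0(\sigma^\circ)+\sqrt N z(\alpha)\big]+\sum_{j\notin I}\big(h+\sqrt{1-u}\,z_j(\alpha)\big)\sigma_j+\sum_{i\in I}\psi\big(h+\sqrt u\,h_i^0(\sigma^\circ)+\sqrt{1-u}\,z_i(\alpha)\big).
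$$

By Gaussian integration by parts, its $u$-derivative is the average of $\frac12(\Delta_1-\Delta_2)+O(1/N)$, where

$$
\begin{aligned}
\Delta_1&=\xi(1-\varepsilon)-\xi(1)+\varepsilon\xi'(1)+\big(\xi'(1-\varepsilon)-\xi'(1)\big)\tfrac1N\textstyle\sum_{I}(\psi''+\psi'^2),\\
\Delta_2&=\xi(R)+\xi'(R)R'-(R+R')\xi'(q)+\vartheta(q).
\end{aligned}
$$

Here $q$ is the cascade overlap of two replicas, $R=\sigma^{\circ1}\cdot\sigma^{\circ2}/N$, and $R'=N^{-1}\sum_I\psi'_{(1)}\psi'_{(2)}=O(\varepsilon)$. Clearly $\Delta_1=O(\varepsilon^2)$. Also $\xi(R)+\xi'(R)R'=\xi(R+R')+O(\varepsilon^2)$, so the convexity of $\xi$ gives $\Delta_2\ge-C\varepsilon^2$.

It follows that (28), divided by $N$, is at most the functional in (23) plus $\varepsilon(\Phi^\psi-\Phi)(0,h)+C\varepsilon^2+O(1/N)$. Here $\Phi^\psi$ solves Parisi's equation with terminal value $\psi$. Since $m\le1$, Itô's formula shows that $\exp[(\Phi^\psi-\Phi)(s,X_s)]$ is a submartingale. Hence $(\Phi^\psi-\Phi)(0,h)\le\delta\bar\phi+C\delta^2$. Removing the approximation of $\mu$, averaging over $I$ and using (23),

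$$
N^{-1}\mathbb E\log\langle e^{\delta V}\rangle\le\delta^3\bar\phi+C\delta^4+o(1).
$$

The field $h_i(\sigma^\circ)$ does not depend on whether $i\in I$, and $\sum_i|h_i(\sigma^\circ)-h_i(\sigma)|^2\le\kappa^2|I|$. So the average of $V$ over $I$ is $\delta^2N(Y+O(\kappa\delta))$, uniformly in $\sigma$. By convexity in $V$,

$$
N^{-1}\mathbb E\log\langle e^{\delta^3NY}\rangle\le\delta^3\bar\phi+C\delta^4+o(1).
$$

The logarithm is a $C\sqrt N$-Lipschitz function of the couplings, so the same bound holds without the expectation, with probability tending to one. Markov's inequality then gives $Y\le\bar\phi+C\delta$ with probability tending to one. Apply this also to $-\phi$, and let $\delta\to0$. ∎

*Proof of Theorem 3.* Write $t=t_N$. The expected number of clocks that ring more than $f$ times is $O(Nt^{f+1})$, which is negligible in (27). So we need only count sites whose clock rings exactly $f$ times.

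Realise each update by comparing an independent uniform variable with $w(h_i)$. Give each site a surrogate spin, with the same initial value, clock and uniform variables, but with its field held at the initial value. Given the couplings and the initial configuration, the surrogates are independent. Since $Nt^f\to\infty$, Chebyshev's inequality and Lemma 6 give (27) for the surrogates.

Now condition on the couplings and on the $f$ ringing times of site $i$. Every update preserves the Gibbs measure. Between these times the system follows the reversible dynamics with spin $i$ held fixed. For this dynamics the Dirichlet form of $h_i$ is at most $\sum_j\langle(\partial_jh_i)^2\rangle\le\kappa^2$. So over each such interval $h_i$ changes by at most $2\kappa^2t$ in mean square, and it does not change when spin $i$ is updated. Spin $i$ therefore differs from its surrogate with conditional probability $O(\kappa\sqrt t)$. The expected total discrepancy is $O(Nt^{f+1/2})$, which proves (27).

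Since $w(-x)=1-w(x)$, the number $M_f^+$ is the mean of a polynomial of exact degree $f+1$ in the bounded variable $w(X_S)$. The sequence $(M_f^+)$ is thus equivalent to the law of $X_S$, and Theorem 2 applies. In zero field $X_S$ is symmetric, so $M_f^-=M_f^+$. ∎

Theorem 3 yields a consistent estimator. Take a compact set of hierarchies which contains the true one and on which the law of $X_S$ determines the hierarchy. By Theorem 1, one example is the set of *all* hierarchies with $\delta\le|h|\le1/\delta$, $S\le1/\delta$ and $\operatorname{supp}\zeta\subset[\delta,S]$, which makes no reference to $\xi$. Choose a member that minimises

$$
\sum_{f\ge0}2^{-f}\min\big(1,\,|M_f^+-f!\,t_N^{-f}n_N^+(f,t_N)|\big).
$$

The numbers $M_f^+$ and the function $\Gamma$ depend continuously on the hierarchy. By compactness, the image of the chosen $\zeta$ under its $\Gamma$ converges weakly to $\mu$, in probability.

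Finally we turn to long windows, and to the question, left open in [8], of whether a finite fraction of the spins is slow.

**Proposition 7.** *Consider any model in equilibrium and any $t_N\to\infty$. For $\tau\ge2$, the expected fraction of spins that flip fewer than $t_N/\tau$ times in $[0,t_N]$ is at most $Ce^{-c_0(\log\tau)^2}+o(1)$ as $N\to\infty$.*

*Proof.* Let $u_i$ be the time average of $|h_i|$, and put $u=\frac12\log(\tau/4)$. The flip rate is at least $\frac12e^{-2|h_i|}$. If $u_i\le u$, Jensen's inequality shows that the integrated rate is at least $2t_N/\tau$. The flip count is a Poisson process run for this integrated time. So the probability that $u_i\le u$ and the count is below $t_N/\tau$ tends to zero, uniformly in $i$.

By Jensen's inequality and stationarity, $\mathbb P(u_i>u)\le\mathbb E\langle(|h_i|-u+1)_+\rangle$. Since $N^{-1}\sum_ih_i^2\le2h^2+2\kappa^2$, Lemma 6 shows that the site average of this bound tends to $\mathbb E(|X_S|-u+1)_+$. The result follows from $|X_S|\le|h|+S+|B_S|$. ∎

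## 6. Discussion

We have shown that the flip statistics examined by Coolen and van Mourik do contain Parisi's hierarchy. This holds for all finite even mixtures in a field, using sorted counts, and in zero field among those whose support has finitely many components. The hierarchy does not appear as peaks of positive weight at diverging single-spin time-scales, which Proposition 7 excludes in equilibrium. It is already present in a window during which almost no spin is updated.

In a field, the levels are encoded in exponentially small corrections to the two tails of the local field distribution. In zero field they are encoded in its complex singularities. For instance, in the glass phase of the zero-field SK-model, the proof of Proposition 4 shows that the density of frozen fields, continued to $iy$, vanishes like $(\pi/2-y)^{x_1}$. The exponent $x_1=\mu([0,q_{\rm EA}))$ is Parisi's break point. Both mechanisms depend on the spins being non-Gaussian. With a quadratic terminal condition in (1), $X_S$ would be Gaussian and would carry only two numbers.

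Several points remain open. We have proved uniqueness and consistency but no rate, and since the inversion involves Laplace inversion or analytic continuation we expect it to be badly conditioned. In zero field we do not know whether uniqueness holds for arbitrary hierarchies, as our treatment of a continuum of levels uses the smoothness of $m$ and the analyticity of $\xi$. In a field we do not know whether unsorted counts suffice. Our results also assume equilibrium, and do not cover counts taken during ageing or in short range systems.
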